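\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\title{REPOL: The Price of One Leaked Bit per Round in Verifiable Polynomial Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In INTERPOL, a user with a reusable secret key checks evaluations of a polynomial with $k$ coefficients against a computationally unbounded server, using memory and download of about $\sqrt{k}$. We ask what this costs if, in every round, the server learns $\ell$ bits of its choice about the user's memory. Suppose that the field has size $q\ge 8k$, the polynomial occupies $K=k\log q$ bits, the user downloads $T\in[\log q,K]$ bits per round and stops at the first rejection, and the error is $2^{-\lambda}\le 1/q$ per $k$ rounds. We prove that the least memory of a non-interactive algorithm is
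$\Theta(\min\{K,\lambda K/T+\ell K^2/T^2\})$.
One leaked bit per round thus moves the exponent of memory plus download from $1/2$ to $2/3$. The bound is attained by REPOL, which builds new keys out of the answers it has already verified. With interaction, the least memory is $\min\{K,(\lambda+\ell)K/T\}$ up to a factor $O(\log k\log q)$, and one challenge per round suffices. Without leakage, interaction does not improve even the leading constant: the least memory is $(1+o(1))\lambda K/T$ when $k\ll q$ and $\log q\ll\lambda\ll T\ll K$.
\end{abstract}

\section{Introduction}
A small device that outsources its work needs a cheap way to tell whether the results are right \cite{ggp}. For polynomial evaluation, Sahraei and Avestimehr \cite{interpol} gave a solution that needs no computational assumption. Their algorithm, \textsf{INTERPOL}, arranges the $k$ coefficients in a square matrix $\Delta$ over $\F_q$. The server returns a product $\Delta{\bf z}$, and the user tests it with $c$ secret parity checks $\Lambda$ and the stored matrix $\Lambda\Delta$. The same key serves for many rounds, and it is shown in \cite{interpol} that announcing the verdict of each round does almost no harm.

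The verdict is one particular bit about the key. A device that stays in service for a long time may give away other bits, for instance through its timing or its power consumption. What happens if the server obtains one \emph{arbitrary} bit per round?

\textsf{INTERPOL} then fails quickly. The kernel of $\Lambda$ contains a nonzero vector supported on the first $c+1$ coordinates. The server learns it in $\lceil(c+1)\log q\rceil$ rounds, and can add it to any later answer. The user cannot simply draw a new $\Lambda$, because computing $\Lambda\Delta$ requires the polynomial, which the user no longer holds.

Our main contribution is to determine the cost of surviving such leakage. Our algorithm, \textsf{REPOL}\footnote{Short for \textbf{re}-keyed \textbf{pol}ynomial evaluation.}, uses the fact that the server's answers at sufficiently many distinct inputs determine $\Delta$. The user checks each answer with the old key and hashes it into a new one, with no extra download. Over large fields, with one leaked bit per round, memory and download balance at $k^{2/3}$, up to factors in $\log q$ and the security parameter. We prove that no non-interactive algorithm does better, however it updates its key.

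The second contribution concerns interaction. If the user may send one random challenge before each answer, the cost returns to about $\sqrt{k}$, which is again optimal. This gain is entirely due to leakage. In its absence, we show that a rectangular version of \textsf{INTERPOL} has asymptotically optimal memory, including the leading constant, among all interactive and stateful algorithms, in the parameter range of Theorem~\ref{thm:sharp}.

\section{Problem Statement}
\label{sec:statement}
Let $f(x)=a_0+\dots+a_{k-1}x^{k-1}$ be a polynomial over $\F_q$, where $k\ge2$ and $q\ge 8k$. Logarithms are to base two, and $K=k\log q$.

\subsubsection*{\bf Initialization} A trusted randomized procedure maps $f$ to a pair $(V_0,\tilde f)$. The user keeps only $V_0$. The server holds $f$ and $\tilde f$.

\subsubsection*{\bf At round $i$} The following steps take place.
\begin{itemize}
\item A dishonest server names any function with an $\ell$-bit output and learns its value on the user's memory $V_{i-1}$. Here $\ell\ge0$ is an integer.
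\item An input $x_i\in\F_q$ is revealed to both parties. A dishonest server may choose it.
\item The parties exchange messages. The order of the messages and their finite alphabets are fixed in advance.
\item The user either outputs a value and retains a new memory $V_i$, or rejects and stops.
\end{itemize}
Both parties know $i$ and may toss finitely many private coins in each round. The server may keep any state. An algorithm is \emph{non-interactive} if the user sends no messages, so that a round consists of an input and an answer.

An algorithm has \emph{memory} $S$ if each $V_i$, $i\ge 0$, lies in a fixed set of size at most $2^S$. It has \emph{download} $T$ if the sizes of the alphabets of the server's messages in a round have product at most $2^T$. We take $\log q\le T\le K$, and require two properties.
\begin{itemize}
\item {\bf Correctness:} With the honest server, the user always outputs $f(x_i)$.
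\item {\bf Soundness:} For every $f$, every computationally unbounded server and every $m$, the probability of a wrong output within the first $m$ rounds is at most $\lceil m/k\rceil 2^{-\lambda}$.
\end{itemize}
Given $k,q,T,\lambda,\ell$, let $S_{\rm int}$ be the least memory of such an algorithm, and $S_{\rm ni}$ the least memory of a non-interactive one. Since the user can store $f$, we have $S_{\rm int}\le S_{\rm ni}\le K$.

We prove the soundness of our algorithms under a stronger form of leakage. The $\ell$ bits of a round may be requested adaptively at any moments of that round, and may depend on all the coins that the user has tossed so far, including those of the initialization. In particular, our algorithms need no secure erasure.

\section{Main Results}
\label{sec:main}
The constants implied in our theorems are absolute, and $\tilde O$ hides polylogarithmic factors. We begin with non-interactive algorithms.

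\begin{theorem}
\label{thm:ni}
In the setup of Section~\ref{sec:statement}, if $\lambda\ge\log q$, then
\[
S_{\rm ni}=\Theta\left(\min\left\{K,\ \frac{\lambda K}{T}+\frac{\ell K^2}{T^2}\right\}\right).
\]
The lower bound holds for every $\lambda\ge2$.
\end{theorem}

\begin{rem}
\textsf{INTERPOL} downloads $T=\sqrt{k}\log q$ bits per round. At this download, one leaked bit per round forces every non-interactive user to store $\Omega(k)$ bits, even for error $1/4$.
\end{rem}

\begin{rem}
The messages of \textsf{REPOL} depend only on $f$ and the inputs. One broadcast therefore serves any number of nodes with independent keys, as in the multi-party setup of \cite{interpol}. Each node is protected against a coalition of all the others that extracts $\ell$ bits from it per round.
\end{rem}

A challenge from the user changes the tradeoff.

\begin{theorem}
\label{thm:int}
In the setup of Section~\ref{sec:statement}, let $\lambda\ge\log q$ and $S^*=\min\{K,(\lambda+\ell)K/T\}$. Then
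\[
\Omega(S^*)\le S_{\rm int}\le O(S^*\log k\log q).
\]
The upper bound needs only one message in each direction per round. The lower bound holds for every $\lambda\ge2$.
\end{theorem}

\begin{rem}
Let $\ell=1$, and let $\lambda\ge\log q$ be polylogarithmic in $k$. Up to polylogarithmic factors, the least value of $S+T$ is $k^{2/3}$ without interaction and $k^{1/2}$ with it. At these two operating points, our users perform $\tilde O(k^{2/3})$ and $\tilde O(k^{1/2})$ field operations per round, and our servers perform $O(k)$ and $\tilde O(k)$, respectively.
\end{rem}

Without leakage the two quantities agree to first order.

\begin{theorem}
\label{thm:sharp}
Let $\ell=0$. Along any sequence of parameters with $k=o(q)$, $\log q=o(\lambda)$, $\lambda=o(T)$ and $T=o(K)$, both $S_{\rm int}$ and $S_{\rm ni}$ equal $(1+o(1))\lambda K/T$.
\end{theorem}

\begin{rem}
The authors of \cite{interpol} ask for the tradeoff between the error and the user's complexity. Theorem~\ref{thm:sharp} answers this when complexity is measured by memory and download. We prove no lower bound on running time. With memory $k^{1+\delta}\log^{1+o(1)}q$, the user can evaluate $f$ in polylogarithmic time with no server at all \cite{ku}.
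\end{rem}

In Section~\ref{sec:quantum} we adapt our converse to memory checkers whose private memory is quantum.

\subsection{Comparison with Prior Works}
The closest lower bound is that of Naor and Rothblum \cite{nr}. They prove $ST=\Omega(K)$ for online memory checking \cite{blum} with constant error. Their adversary learns from honest executions and then substitutes a consistent file, and our attacks follow this plan. The same product bound is known for a single non-interactive query \cite{aaronson,annotations}, where the amplification argument also yields a factor of order $\lambda$. These bounds do not involve leakage, and at constant error they give only $S+T=\Omega(\sqrt K)$. The new points in Theorem~\ref{thm:sharp} are the exact constant and the factor $\lambda$ for interactive, stateful users.

Among later algorithms, \cite{interactive} reduces the user's time to $O(k^\epsilon)$ by interaction, with a table of size $O(k^{1+\epsilon})$. Maverick \cite{maverick} verifies matrix-vector products non-interactively and with no secret key, but stores an encoding of the whole matrix. Leakage between rounds is harmless to such a user. Theorem~\ref{thm:ni} shows that near-linear memory is unavoidable for non-interactive polynomial evaluation with this property at square-root download.

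Our leakage model is the continual memory leakage of \cite{dhlw,bkkv}. Their constructions, like the memory delegation schemes of \cite{cklr}, rest on computational assumptions. We know of no earlier memory--download tradeoff for unconditional verification under continual leakage.

Several of our tools are borrowed. The parity check goes back to Freivalds \cite{freivalds}. Testing a line through a secret point is due to Raz \cite{raz} and is used for streaming verification in \cite{ccmtv}. Sampling from a large key is standard in the bounded retrieval model \cite{adw}, and streaming a database to prepare the next batch of hints appears in private information retrieval \cite{piano}. In the converses, we bound forgery by relative entropy as in authentication theory \cite{maurer00}, select from a list of samples as in channel simulation \cite{hjmr}, and use the fact that public discussion cannot increase conditional mutual information \cite{maurer93}.

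\section{Description of \textsf{REPOL} and Achievability in Theorems \ref{thm:ni} and \ref{thm:sharp}}
\label{sec:repol}
Let $t=\lfloor T/\log q\rfloor$ and $b=\lceil k/t\rceil\le 3K/T$. Let $\Delta$ be the $t\times b$ matrix with entries $\Delta_{i,j}=a_{ib+j}$, indexed from zero and padded with zeros. Put
\[
{\bf w}(x)=\Delta\begin{bmatrix}1&x&\dots&x^{b-1}\end{bmatrix}^T,
\]
so that $f(x)=\sum_{i<t}x^{ib}w_i(x)$. Each coordinate of ${\bf w}$ is a polynomial of degree less than $b$. Hence, for any set $U$ of $b$ field elements with Lagrange polynomials $L_v$,
\begin{equation}
{\bf w}(x)=\sum_{v\in U}L_v(x)\,{\bf w}(v).
\label{eq:lagrange}
\end{equation}

We use parity checks that have a short description. Set
\[
c=\lceil(\lambda+2b\ell+2\log k)/\log q\rceil .
\]
Using a fixed basis, pack a vector ${\bf y}\in\F_q^t$ into $\lceil t/c\rceil$ elements of $\F_{q^c}$. Let $h_\rho({\bf y})$ be the value at $\rho\in\F_{q^c}$ of the polynomial with these coefficients. The map $h_\rho$ is $\F_q$-linear, and for uniform $\rho$,
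\begin{equation}
\PP(h_\rho({\bf y})=0)\le k/q^c\quad\mbox{for all }{\bf y}\ne{\bf 0}.
\label{eq:hash}
\end{equation}

A key consists of $\rho$, a set $U$ of $b$ points, and the tags $\gamma_v=h_\rho({\bf w}(v))$ for $v\in U$. Time is divided into epochs of $b$ rounds. During an epoch, the user checks the answers with the current key and collects their tags under the next one. If an input has already been covered in the epoch, the user remembers its value, and the server spends the round on a new point. Algorithm~\ref{alg:repol} gives the details. The server can compute $U'$ and $u$ from the inputs, so the algorithm is non-interactive.

\begin{algorithm}
\caption{\textsf{REPOL}}
\label{alg:repol}
\begin{algorithmic}[1]
\Statex {\bf Initialization:}
\State Let $U$ be the first $b$ elements of $\F_q$ in a fixed order.
\State Draw $\rho$ uniformly. Store $\gamma_v=h_\rho({\bf w}(v))$ for $v\in U$.
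\Statex {\bf In each epoch:}
\State Draw $\rho'$ uniformly and set $U'=\emptyset$.
\For{each of the next $b$ inputs $x$}
\State Let $u=x$ if $x\notin U'$, and $u=\min(\F_q\setminus U')$ otherwise.
\State Receive $\hat{\bf w}$, claimed to be ${\bf w}(u)$.
\State Reject unless $h_\rho(\hat{\bf w})=\sum_{v\in U}L_v(u)\gamma_v$.
\State Store $\gamma'_u=h_{\rho'}(\hat{\bf w})$ and $y_u=\sum_{i<t}u^{ib}\hat w_i$.
\State Add $u$ to $U'$ and output $y_x$.
\EndFor
\State Replace $(\rho,U,\gamma)$ by $(\rho',U',\gamma')$ and discard the $y_u$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:repol}
\textsf{REPOL} is correct and sound, with download $T$ and memory $(2c(b+1)+3b)\log q$. If $\ell=0$, the memory can be reduced to $c(b+1)\log q$.
\end{lemma}
\begin{IEEEproof}
Correctness follows from \eqref{eq:lagrange} and linearity. The memory holds two keys and at most $b$ values $y_u$.

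Call a round \emph{bad} if the user accepts some $\hat{\bf w}\ne{\bf w}(u)$. Before the first bad round, all tags and outputs are correct. So if round $i$ is the first bad round and $\rho$ is the key used to check it, then ${\bf y}=\hat{\bf w}-{\bf w}(u)$ is nonzero and $h_\rho({\bf y})=0$.

Fix the server's coins and all the user's coins except $\rho$. This key was drawn at initialization or at the start of the previous epoch, so at most $2b\ell$ bits have leaked since. In an execution that reaches round $i$, there has been no rejection, and these bits determine everything the server has seen. Thus ${\bf y}$ belongs to a list of at most $2^{2b\ell}$ vectors that does not depend on $\rho$. By \eqref{eq:hash}, round $i$ is the first bad round with probability at most $2^{2b\ell}k/q^c\le2^{-\lambda}/k$. Summing over $i$ proves soundness.

If $\ell=0$, the user keeps the initial key forever and always takes $u=x$. The same argument applies, and only $\rho$ and its $b$ tags are stored.
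\end{IEEEproof}

For $\lambda\ge\log q$ we have $c\log q\le4\lambda+2b\ell$. The memory is then $O(\lambda b+\ell b^2)$, which together with $S_{\rm ni}\le K$ proves the upper bound in Theorem~\ref{thm:ni}. Under the hypotheses of Theorem~\ref{thm:sharp}, we have $c\log q=(1+o(1))\lambda$ and $b+1=(1+o(1))K/T$, which proves the upper bound there. A round takes $O(k)$ field operations for the server and, with fast polynomial arithmetic, $\tilde O(t+cb)$ for the user.

\section{Description of Interactive \textsf{REPOL} and Achievability in Theorem \ref{thm:int}}
\label{sec:interactive}
Against Algorithm~\ref{alg:repol}, the server can spend all its leakage on one future answer. We now prevent this by choosing, in each round, a random part of the key with which to test the answer. Set
\[
n=\ell+\left\lceil\frac{\lambda+\log k}{2}\right\rceil+1,\qquad
t=\left\lfloor\frac{T}{3n\log q}\right\rfloor .
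\]
Then $n=\Theta(\lambda+\ell)$. If $t<\lceil\log k\rceil$, we have $K=O(S^*\log k\log q)$, and the user can store $f$. Otherwise, let $b=\lceil k/t\rceil$ and $d=\lceil\log b\rceil\le t$.

Write $f(x)=\sum_{j<b}x^{tj}g_j(x)$ with blocks $g_j$ of degree less than $t$. Writing $j=\sum_{s=1}^d j_s2^{s-1}$ in binary, define
\begin{align*}
\hat f(y_0,\dots,y_d)&=\sum_{j<b}g_j(y_0)\,y_1^{j_1}\cdots y_d^{j_d},\\
{\bf p}(x)&=(x,x^t,x^{2t},\dots,x^{2^{d-1}t}).
\end{align*}
Then $\hat f({\bf p}(x))=f(x)$. The total degree of $\hat f$ is at most $\delta=t-1+d\le t+b-2\le k-1$, so
\begin{equation}
\delta/(q-1)\le1/8.
\label{eq:degree}
\end{equation}

An epoch now has $e=\lceil b/n\rceil$ rounds. A \emph{pool} consists of $n$ groups of $24e$ independent uniform points ${\bf r}\in\F_q^{d+1}$. Initialization gives the user a pool together with the tags $\hat f({\bf r})$. At the start of each epoch, the user draws the next pool. A round with input $x$ proceeds as follows.
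\begin{itemize}
\item For each group, the user selects a uniformly random member ${\bf r}$, draws a uniform $\mu\in\F_q\setminus\{0\}$, and sends the direction ${\bf v}=({\bf r}-{\bf p}(x))/\mu$.
\item For each direction, the server returns a polynomial in $z$ of degree at most $\delta$, claimed to be $\hat f({\bf p}(x)+z{\bf v})$. It also sends up to $n$ blocks $g_j$, in order, so that each block is sent once per epoch.
\item The user rejects unless each polynomial, evaluated at its $\mu$, equals the tag of its ${\bf r}$, and all $n$ constant terms agree. The common constant term is the output.
\end{itemize}
Let $f^*$ be defined like $\hat f$, from the blocks actually received during the epoch. By keeping running sums, the user evaluates $f^*$ at all points of both pools. In the last round of the epoch, the user also rejects unless $f^*$ matches every tag of the current pool. The next pool, tagged with the values of $f^*$, then becomes current.

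Correctness is immediate. The download is at most $n(2t+d)\le3nt$ field elements, hence at most $T$ bits. A pool has $N=24ne\le24(b+n)=O(nK/T)$ points, so the memory is $O(N\log k\log q)$ bits. With fast multipoint evaluation and polynomial shifts, a round takes $\tilde O(n(N+t))$ field operations for the user and $\tilde O(nk)$ for the server.

Call a round \emph{bad} if the user outputs a wrong value in it, or completes an epoch with $f^*\ne\hat f$ without rejecting. The following lemma is proved in Appendix A.

\begin{lemma}
\label{lem:pool}
For every $f$, every server and every $i$, round $i$ is the first bad round with probability at most $2\cdot4^{\ell-n}$.
\end{lemma}

Our choice of $n$ makes this at most $2^{-\lambda}/k$. Soundness follows, and with $S_{\rm int}\le K$ so does the upper bound in Theorem~\ref{thm:int}.

\section{Proof of the Converses}
\label{sec:converse}
Fix a correct and sound algorithm with memory $S$, download $T$ and $\lambda\ge2$. Put $\eta=k/q\le1/8$.

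In the \emph{honest experiment}, the polynomial $F$ is uniform, the inputs $X_1,X_2,\dots$ are independent and uniform, and the server is honest. Let $A$ consist of $F$, $\tilde f$ and the server's coins. Let $V=V_0$, and let $R$ be the user's coins after initialization. Denote the messages of round $j$ by $\Pi_j$, and define
\begin{align*}
Z_j&=(X_1,\Pi_1,\dots,X_{j-1},\Pi_{j-1},X_j),\\
I_j&=I(V;\Pi_j\mid Z_j).
\end{align*}
We write $P(\cdot|\cdot)$ for conditional laws in this experiment. By the chain rule,
\begin{equation}
\sum_j I_j\le H(V)\le S.
\label{eq:budget}
\end{equation}
For given inputs, a partial history occurs exactly when $A$ is consistent with the server's messages in it and $(V,R)$ is consistent with the user's. Therefore $A$ and $R$ are independent given $V$ and any partial history. We call this the \emph{rectangle property}.

Call round $j$ \emph{early} if $S+(j-1)T\le K-\log q$. An early round has $j\le k$, so no server causes a wrong output in it with probability above $2^{-\lambda}$. All our attacks use uniform inputs and are honest before round $j$.

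\subsection{Two Preliminary Lemmas}
We first show that a server which knew $V$ could cheat in any early round, even though the user may have changed keys since. In the \emph{twin experiment}, we run the honest experiment until $X_j$ is revealed and draw a fresh sample $A'$ from $P(A|V,Z_j)$. Round $j$ is then played by the honest server's program with $A'$ in place of $A$.

\begin{lemma}
\label{lem:twin}
If $j$ is early, then in the twin experiment the user outputs a value different from $F(X_j)$ with probability at least $1-\eta$.
\end{lemma}
\begin{IEEEproof}
By the rectangle property, $(A',V,R,Z_j)$ has the same law as $(A,V,R,Z_j)$. By correctness, the user outputs $F'(X_j)$, where $F'$ is the polynomial in $A'$.

The input $X_j$ is independent of everything before it, so $A'$ can be drawn without looking at $X_j$. Fix $R$, the earlier inputs and the coins used to draw $A'$, all of which are independent of $F$. Then $F'$ is a function of $V$ and of the server's messages in the first $j-1$ rounds. It takes at most $2^{S+(j-1)T}\le q^{k-1}$ values, so $\PP(F'=F)\le1/q$. If $F'\ne F$, the two polynomials agree at $X_j$ with probability at most $(k-1)/q$.
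\end{IEEEproof}

Next, we show that slow leakage from a changing memory is as useful as one long leak from the initial key. Let $B$ consist of $A$, the inputs $X_1,\dots,X_j$, and any additional independent coins. The server can draw these inputs and coins at the outset, so it knows $B$.

\begin{lemma}
\label{lem:slow}
Let $W$ be a function of $(V,B)$ with a $j\ell$-bit output. A server that answers honestly in rounds $1,\dots,j-1$ can obtain from its first $j$ leaks a string $\tilde W$ such that $(B,Z_j,V_{j-1},\tilde W)$ has the same law as $(B,Z_j,V_{j-1},W)$.
\end{lemma}
\begin{IEEEproof}
Split $W$ into $\ell$-bit blocks $W_1,\dots,W_j$, and let $G_i=(B,\Pi_1,\dots,\Pi_{i-1},V_{i-1})$. In round $i$, the server asks for a sample $\tilde W_i$ from the law of $W_i$ given $G_i$ and $W_{<i}=\tilde W_{<i}$. It supplies fresh sampling coins and knows every conditioning variable except $V_{i-1}$. This request is therefore an $\ell$-bit function of $V_{i-1}$.

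Suppose that $(G_i,\tilde W_{<i})$ and $(G_i,W_{<i})$ have the same law, as they do for $i=1$. By construction, so do $(G_i,\tilde W_{\le i})$ and $(G_i,W_{\le i})$. Now $G_{i+1}$ is a function of $G_i$ and the user's coins in round $i$, and these coins are independent of both pairs. This gives the induction step, and the lemma follows.
\end{IEEEproof}

The outcome of round $j$ depends on the user's past only through $V_{j-1}$. We may thus analyze an attack as if the server had learned $W$ itself.

\subsection{Three Attacks}
The first attack uses no leakage.

\begin{lemma}
\label{lem:guess}
If $j$ is early, then $I_j\ge(1-\eta)\lambda-1$.
\end{lemma}
\begin{IEEEproof}
Let $Y_1,Y_2,\dots$ be the server's messages in round $j$, and let $H_a$ be the entire history before $Y_a$. The attacker samples each $Y_a$ from $P(Y_a|H_a)$, and acts arbitrarily after a history of probability zero.

In the twin experiment, $A$ is independent of $(A',R)$ given $(V,Z_j)$. Together with the rectangle property, this shows that the law of $Y_a$ given $(A,V,R,H_a)$ is $P(Y_a|V,H_a)$. Apart from these laws, the twin experiment and the attack are the same. By the chain rule, the relative entropy of the twin law of $(A,V,R,Z_j,\Pi_j)$ with respect to its law under the attack is
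\[
\sum_a I(V;Y_a\mid H_a)\le I_j .
\]
A wrong output has probability $p\ge1-\eta$ under the first law, and $p'\le2^{-\lambda}$ under the second. Data processing gives $I_j\ge p\log(1/p')-1$.
\end{IEEEproof}

The second attack leaks the whole initial key.

\begin{lemma}
\label{lem:whole}
If $j$ is early, then $S>j\ell$.
\end{lemma}
\begin{IEEEproof}
Otherwise $V$ can be encoded in $j\ell$ bits. By Lemma~\ref{lem:slow}, the server can then carry out the twin experiment, and it succeeds with probability at least $1-\eta>2^{-\lambda}$.
\end{IEEEproof}

The third attack is the source of the exponent $2/3$. Without interaction, the server can prepare a list of forgeries in advance, and spend all its leakage on finding the best one.

\begin{lemma}
\label{lem:list}
If the algorithm is non-interactive and $j$ is early, then $I_j\ge\frac38 j\ell-1$.
\end{lemma}
\begin{IEEEproof}
Since the user sends nothing, $Z_j$ is a function of $A$ and the inputs, and is known to the server at the outset. The server draws $M=2^{j\ell}$ independent candidates $Y^{(1)},\dots,Y^{(M)}$ from $P(\Pi_j|Z_j)$, using coins included in $B$.

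For given $(A,V,Z_j)$, let $g(y)$ be the probability, over $R$, that a user who starts from $V$ and receives $Z_j$ followed by $y$ outputs a wrong value in round $j$. Let $W$ be the index of a candidate that maximizes $g$. It is a $j\ell$-bit function of $(V,B)$, and $R$ is independent of $(V,B)$. By Lemma~\ref{lem:slow},
\begin{equation}
\EE\max_a g(Y^{(a)})\le2^{-\lambda}\le1/4.
\label{eq:best}
\end{equation}

Let $Y'$ be the message sent in the twin experiment. Its law given $(A,V,Z_j)$ is $P(\Pi_j|V,Z_j)$, and $\EE g(Y')\ge7/8$ by Lemma~\ref{lem:twin}. Define
\[
r(y)=\frac{P(\Pi_j=y\mid V,Z_j)}{P(\Pi_j=y\mid Z_j)} .
\]
Fix $(A,V,Z_j)$ and a threshold $\theta\in(0,1)$. Let $p$ be the conditional probability that $g(Y')>\theta$ and $r(Y')\le M$. Each candidate has $g>\theta$ with probability at least $p/M$. So some candidate does with probability at least $1-\exp(-p)\ge p/2$. Integrating over $\theta$ and averaging,
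\[
\EE\max_a g(Y^{(a)})\ge\tfrac12\left(\tfrac78-\PP(r(Y')>M)\right).
\]
With \eqref{eq:best}, this gives $\PP(\log r(Y')>j\ell)\ge3/8$. Finally, $\EE\log r(Y')=I_j$. The negative part of $\log r(Y')$ has mean at most $1$, because $r\log(1/r)\le1$ on $[0,1]$. Hence $I_j\ge\frac38j\ell-1$.
\end{IEEEproof}

\subsection{Completing the Proofs of Theorems \ref{thm:ni}--\ref{thm:sharp}}
If $S>K/4$, the lower bounds in Theorems~\ref{thm:ni} and \ref{thm:int} hold. Otherwise, the number $m$ of early rounds satisfies
\begin{equation}
m>\frac{K-\log q-S}{T}\ge\frac{K}{4T}.
\label{eq:m}
\end{equation}
By \eqref{eq:budget} and Lemmas~\ref{lem:guess} and \ref{lem:whole},
\begin{equation}
S\ge m\big((1-\eta)\lambda-1\big)\ge\tfrac38\lambda m,\qquad S>\ell m.
\label{eq:general}
\end{equation}
This proves the lower bound in Theorem~\ref{thm:int}.

For a non-interactive algorithm, \eqref{eq:budget} and Lemma~\ref{lem:list} also give $S+m\ge\frac3{16}\ell m^2$. Since $m\le\frac43S$ by \eqref{eq:general}, we obtain $S\ge\ell m^2/13$. With \eqref{eq:m} and \eqref{eq:general}, this proves the lower bound in Theorem~\ref{thm:ni}.

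Under the hypotheses of Theorem~\ref{thm:sharp}, Section~\ref{sec:repol} shows that $S_{\rm int}=o(K)$. The first inequality in \eqref{eq:m} gives $m\ge(1-o(1))K/T$. As $\eta\to0$ and $\lambda\to\infty$, the first inequality in \eqref{eq:general} gives $S_{\rm int}\ge(1-o(1))\lambda K/T$. This completes all three proofs.

\section{Generalization to Quantum Private Memory}
\label{sec:quantum}
We close with a variant of the leakage-free converse for memory checking. A checker encodes an array $F\in\{0,1\}^k$ in a classical public memory and keeps $S$ private qubits. On a request $x\in[k]$, it reads at most $T$ bits at classical addresses, may write to the public memory, and answers with a bit or an alarm. The adversary knows $F$, chooses the requests, sees the public memory and all accesses, and may rewrite that memory between requests. The checker has \emph{error} $\varepsilon$ if each of its first $k$ answers is correct with probability at least $1-\varepsilon$ when the memory is untouched, and is the wrong bit with probability at most $\varepsilon$ against any adversary.

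Van Dam and Yuan \cite{vdy} gave a polylogarithmic checker that makes quantum queries, and conjectured that no efficient checker exists if only the private memory is quantum. We confirm this for the adversary above, which observes the accesses as in \cite{nr}.

\begin{theorem}
\label{thm:quantum}
Every such checker with error $\varepsilon<1/2$ satisfies $(S+1)(T+2)\ge(1-2\varepsilon)^4k/320$.
\end{theorem}
\begin{IEEEproof}
Put $\beta=1-2\varepsilon$ and $m=\lceil4(S+1)/\beta^2\rceil\le5(S+1)/\beta^2$. The claim is immediate if $m>k$, so assume $m\le k$. Let $F$ and the requests $X_j$ be independent and uniform. Let $A$ consist of $F$ and the initial public memory. Let $\Pi_j$ list the accesses of request $j$, padded to $T$ bits read, followed by the bit $F(X_j)$. Define $Z_j$ as before, and let $V_j$ be the private register after request $j$. Note that $A$ and $Z_j$ determine the public memory before request $j$.

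Set $\Phi_0=I(A;V_0)$ and $\Phi_j=I(A;V_j|Z_j,\Pi_j)\ge0$. Since $A$ is classical, $\Phi_0\le S$. Fix $j\le m$ with $\Phi_{j-1}-\Phi_j\le S/m$, and let $O$ be the $j$th answer. In the \emph{fake experiment}, we draw $A'$ from $P(A|Z_j)$ and set the public memory accordingly before request $j$. The last bit of $\Pi_j$ is then $F'(X_j)$.

Given $Z_j$, the honest and the fake experiments apply the same channel, the first to the joint state of $(A,V_{j-1})$ and the second to the product of its marginals. The mean relative entropy between these two inputs is $\Phi_{j-1}$. Because the accesses are classical, the fake output, given $\Pi_j$, is a product across $A'$ and $C=(O,V_j)$. Apply data processing, the chain rule over $\Pi_j$, and the identity
\[
D(\rho_{AC}\|\sigma_A\otimes\sigma_C)=I(A;C)_\rho+D(\rho_A\|\sigma_A)+D(\rho_C\|\sigma_C).
\]
The mutual information terms average to at least $\Phi_j$. Hence the relative entropy between the honest and the fake laws of $(Z_j,\Pi_j,O)$ is at most $\Phi_{j-1}-\Phi_j\le\beta^2/4$. By Pinsker's inequality, in the fake experiment,
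\[
\PP(O=F'(X_j))\ge1-\varepsilon-\beta/2.
\]

The checker's operations cannot increase the information that the history and the private register jointly hold about $F$, and each classical bit appended adds at most one. So $I(F;Z_jV_{j-1})\le S+m(T+1)\le m(T+2)$. The bits of $F$ are independent and $X_j$ is fresh, so
\[
I(F(X_j);Z_jV_{j-1})\le\gamma:=m(T+2)/k.
\]
By the quantum Pinsker inequality, $F(X_j)$ is within trace distance $\sqrt\gamma$ of being a uniform bit independent of $(Z_j,V_{j-1})$. In the fake experiment, $(A',O)$ is generated from $(Z_j,V_{j-1})$ alone. Thus the event $E=\{O=F'(X_j)\ne F(X_j)\}$ has probability at least $(1-\varepsilon-\beta/2)/2-\sqrt\gamma$.

Given $(Z_j,F(X_j))$, let $s$ and $\pi$ be the probabilities of $E$ and of $F'(X_j)\ne F(X_j)$. Then $s\le\pi$ and $\EE|2\pi-1|\le2\sqrt\gamma$. The adversary draws $A'$ conditioned on $F'(X_j)\ne F(X_j)$, whenever $\pi>0$. Reading $0/0$ as $0$, we have $s/\pi\ge2s-|2\pi-1|$, and therefore
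\[
\varepsilon\ge\EE[s/\pi]\ge1-\varepsilon-\beta/2-4\sqrt\gamma .
\]
So $\gamma\ge\beta^2/64$, and the bound on $m$ completes the proof.
\end{IEEEproof}

\section*{Appendix A: Proof of Lemma \ref{lem:pool}}
If round $i$ is the first bad round, the tags of the current pool are correct. Let $\omega$ denote the selections and the scalars $\mu$ of round $i$. Fix the server's coins and all the user's coins except $\omega$ and the points of the current pool. Also fix the points selected in earlier rounds of the current epoch, of which there are fewer than $e$ in each group. The remaining points, denoted together by ${\cal R}$, are independent and uniform.

Let $\sigma$ be the bits leaked after the pool was drawn and before round $i$, padded to length $(2e-1)\ell$. Let $\tau$ be the $\ell$ bits leaked in round $i$. In an execution that reaches round $i$, the server's view is determined by $\sigma$, $\tau$ and the directions of round $i$. Each pair $(\sigma,\tau)$ therefore defines a fixed strategy, consisting of an input $x$ and a map from the $n$ directions to a response. We bound the two kinds of bad round separately.

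\subsubsection*{\bf A wrong output} Say that $(\sigma,\tau)$ \emph{wins} on $({\cal R},\omega)$ if each of the $n$ polynomials it returns has a constant term different from $f(x)$, and takes the value $\hat f({\bf r})$ at the corresponding $\mu$. Define
\[
p_\sigma({\cal R})=\PP_\omega(\mbox{$(\sigma,\tau)$ wins for some $\tau$}).
\]
The actual $\sigma$ is determined before $\omega$ is drawn. So the probability that round $i$ is the first bad round and has a wrong output is at most $\EE\max_\sigma p_\sigma({\cal R})$.

Fix $\sigma$. The moment $\EE\,p_\sigma({\cal R})^{2e}$ is the probability of a win in each of $2e$ trials that share ${\cal R}$ and use independent copies of $\omega$. Consider one trial, and condition on the choices of the earlier trials and on the points they selected. This determines the outcomes of those trials. Fewer than $3e$ of the $24e$ points in each group are now fixed. Hence each group, independently, selects a fixed point with probability at most $1/8$.

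Fix $\tau$ and the selections of this trial. In each group whose selected point is not fixed, the pair $({\bf v},\mu)$ is uniform on $\F_q^{d+1}\times(\F_q\setminus\{0\})$, independently of the other groups. Given all the directions, the response is determined, while these scalars $\mu$ remain independent and uniform. A returned polynomial with a wrong constant term differs from $\hat f({\bf p}(x)+z{\bf v})$. By \eqref{eq:degree}, the two agree at $\mu$ with probability at most $1/8$.

Averaging over the selections, $(\sigma,\tau)$ wins this trial with conditional probability at most $(1/8+1/8)^n=4^{-n}$. A union bound over $\tau$ in each trial gives $\EE\,p_\sigma({\cal R})^{2e}\le(2^\ell4^{-n})^{2e}$. There are at most $2^{2e\ell}$ strings $\sigma$, so Jensen's inequality yields
\[
\EE\max_\sigma p_\sigma({\cal R})\le\Big(\sum_\sigma\EE\,p_\sigma({\cal R})^{2e}\Big)^{1/(2e)}\le4^{\ell-n}.
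\]

\subsubsection*{\bf A wrong refresh} Suppose that round $i$ ends an epoch. Fix in addition $\omega$ and the points it selects. At least $23en$ points of the pool remain independent and uniform. The polynomial $f^*$ is now determined by $(\sigma,\tau)$, so it belongs to a fixed list of at most $2^{2e\ell}$ polynomials of total degree at most $\delta$. By \eqref{eq:degree} and the Schwartz--Zippel lemma, a member of the list other than $\hat f$ agrees with $\hat f$ at a uniform point with probability at most $1/8$. The probability that some such member matches all the tags is at most
\[
2^{2e\ell}\,8^{-23en}\le4^{\ell-n},
\]
since $e\ge1$ and $n\ge\ell$. Adding the two bounds proves the lemma.
\end{document}
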